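\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Far Can a Minimum Price Lower Prices?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuniavsky showed that a minimum price can lower prices in the Stahl search model. This paper finds the limit of that effect in a unit-demand Stahl model with local markets, where each consumer has access to some subset of the sellers. Normalize production cost to $0$ and valuation to $1$, let $c\le1$ be the search cost, and let $\Pi_0$ be the average price paid without regulation. No uniform minimum price brings the average price below $c\Pi_0^2/2$, in any equilibrium. When the number of sellers is unrestricted, the constant $c/2$ is exact. The square is already reached with five sellers, in all equilibria, so a minimum price can divide the average price by an arbitrarily large factor. With four sellers and a binding minimum price the exact exponent is $3/2$. With two or three sellers the factor is at most $37/c$.
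\end{abstract}

\section{Introduction}

A government that wants a good to be more expensive may forbid its sale below some price, as Scotland has done with alcohol. Kuniavsky \cite{Kun} pointed out that such a law can backfire. In the search model of Stahl \cite{Stahl}, a well placed floor makes searchers less tolerant of high offers, and all sellers move down to the floor. In his main example the expected price offered is 13\% higher without the floor than with it, and a short calculation shows that the average price paid falls by 8\%. He leaves open what happens with heterogeneous sellers and in the model of Varian \cite{Varian}.

Other work also finds that floors can help buyers. In Ireland \cite{Ireland} a floor lowers the expected offer but leaves the average price paid unchanged. In Rhodes and Yang \cite{RY} a manufacturer's optimal floor removes retail price dispersion and raises consumer surplus. Dufwenberg et al.\ \cite{Duf} find that floors can lower prices in laboratory duopolies. To my knowledge, the largest possible size of the effect has not been determined.

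In a symmetric equilibrium the size is limited for a simple reason. Each of the $N$ sellers earns at most the lowest market price, so a floor above that price cannot divide the average price by more than $N$. Retailers, however, serve different and overlapping groups of customers. We therefore let each consumer have access to a subset of the sellers, as in Babaioff, Lucier and Nisan \cite{BLN} and Armstrong and Vickers \cite{AV}. The resulting model contains theirs, Varian's and Kuniavsky's.

\subsection{Results Overview}

Let $\Pi_0$ be the average price paid without a floor, and $\Pi$ the average price paid with one. Call the floor binding if it is at least the lowest unregulated price. The table gives the smallest exponent $\gamma$ for which $\Pi\ge\kappa\Pi_0^\gamma$ holds in all markets and all equilibria, with some $\kappa>0$ that depends only on the search cost.

\begin{center}
\begin{tabular}{l|ccc}
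 & $N=2,3$ & $N=4$ & $N\ge5$\\ \hline
binding floors & $1$ & $3/2$ & $2$\\
all floors & $1$ & $2$ & $2$
\end{tabular}
\end{center}

Since $\Pi_0\le1$, an exponent above one means that the proportional reduction is unbounded. For the exponent $2$ we also find the best constant valid for all $N$, which is $c/2$. The binding-floor examples do not rely on equilibrium selection: every equilibrium without the floor is expensive, and every equilibrium with it is cheap. In the remaining example, a floor below every price ever charged creates a new and much cheaper equilibrium.

The bound $\Pi\ge c\Pi_0^2/2$ rests on an inequality of Bergemann, Brooks and Morris \cite{BBM}. If a share $\lambda$ of consumers hold a single quote, the average price is at most $\sqrt{\lambda(2-\lambda)}$. They also treat endogenous search, and we include a short proof for our model. What is new is that one uniform floor can carry a market all the way from their upper bound down to the profit that sellers can guarantee, and that with few sellers it cannot. Our largest example chains small pricing games together, a method that Hajiaghayi and Shin \cite{HS} use to study the complexity of unregulated equilibria.

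Section 2 sets up the model. Section 3 gives the general bound and the five-seller example. Sections 4 and 5 treat small and larger numbers of sellers, and a discussion follows. The longer proofs are in the appendix.

\section{Stahl Model with Local Markets}

There are $N\ge2$ sellers of one good, produced at zero cost. Every consumer wants one unit and values it at $1$. Prices must lie in $[a,1]$, where $a$ is the minimum price. The unregulated market has $a=0$.

Each consumer has access to a nonempty set $S$ of sellers, and is of one of two kinds.
\begin{itemize}
\item A \emph{shopper} has $|S|\ge2$ and sees all prices in $S$. The mass of shoppers with set $S$ is $\mu_S$.
\item A \emph{searcher} starts at a given seller in $S$, whose price she sees for free. She may then visit the rest of $S$ in uniformly random order, at a cost $c\in(0,1]$ per visit and with free recall. A searcher with $|S|=1$ is called a \emph{captive}.
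\end{itemize}
A \emph{market} lists the mass of each type. We assume that every seller's price is seen for free by a positive mass of consumers. In Kuniavsky's model $S$ always contains all sellers and starting points are uniform.

\subsection{Game Structure}

Sellers choose prices simultaneously and may randomize, independently. Searchers know the sellers' strategies and know which stores they have visited. An observed price does not change their beliefs about other stores. Every consumer buys at the lowest price she has seen, and breaks ties uniformly.

\subsection{Utilities and Equilibrium}

Sellers maximize expected revenue, and searchers minimize the expected sum of price and search costs. In an equilibrium each seller uses optimal prices with probability one, and searchers stop optimally after every history. We do not assume symmetry or a common reserve price. The \emph{average price} is total expected revenue divided by the mass of consumers.

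In a market with only shoppers and captives, an unregulated equilibrium exists by Dasgupta and Maskin \cite[Theorem 5]{DM}. That theorem gives a mixed equilibrium when strategies lie in intervals, payoffs are bounded, continuous away from ties and weakly lower semicontinuous in the own strategy, and their sum is upper semicontinuous. Here the sum is continuous, and each payoff is continuous at price zero and lower semicontinuous from the left elsewhere.

Given an equilibrium, let $\pi_i$ be the profit of seller $i$, let $L_i$ be the minimum of its support, and let $G_i(p)=\Pr(p_i\ge p)$. Two observations will be used often.
\begin{itemize}
\item \emph{Undercutting.} For $p>a$, seller $i$ can charge slightly less than $p$. Hence $\pi_i$ is at least $p$ times the sum of its captive mass and $\sum_{S\ni i}\mu_S\prod_{j\in S\setminus\{i\}}G_j(p)$.
\item \emph{The lowest price.} Seller $i$ has optimal prices tending to $L_i$. Hence $\pi_i$ is at most $L_i$ times any bound on its sales that holds at all prices $p\ge L_i$.
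\end{itemize}

\begin{lemma}\label{mono}
Let $p<p'$. The probability that a given consumer buys from $i$ when it charges $p$ is at least the probability that, when it charges $p'$, she sees that offer and no lower one.
\end{lemma}
\begin{proof}
This is clear for shoppers. For a searcher, the history up to her arrival at $i$ does not depend on the price of $i$. Fix this history. A continuation plan says when to stop and where to buy, as a function of what she sees at other stores. If $i$ charges $t$, the plan costs $K+tq$, where $q$ is the probability of buying from $i$. Let $(K,q)$ describe her plan at $p$. Let $(K',q')$ describe her plan at $p'$, altered to resolve ties in favor of $i$; this plan is still optimal at $p'$. Adding $K+pq\le K'+pq'$ and $K'+p'q'\le K+p'q$ gives $q\ge q'$.
\end{proof}

\begin{lemma}\label{top}
Let $T$ be a set of sellers, one of which charges a price in $(a,b]$ with positive probability. Let $H$ be the essential supremum of the prices in $[a,b]$ charged by sellers of $T$. Then some $i\in T$ has optimal prices $p_n\le H$, $p_n\to H$, along which its sales to consumers who see a price at most $b$ at another seller of $T$ tend to zero.
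\end{lemma}
\begin{proof}
Such a sale at $p\le H$ requires the other price to lie in $[p,H]$. If no seller of $T$ has an atom at $H$, this probability tends to zero, so take any seller for which the supremum is $H$. Otherwise take a seller with an atom at $H$, and $p_n=H$. The sales in question are then ties, of which it loses at least half. If they had positive mass, Lemma \ref{mono} would make a slight price cut profitable.
\end{proof}

Unless stated otherwise, we use this lemma with $b=1$.

\begin{lemma}\label{pair}
Suppose the shoppers with access to both $i$ and $j$ have mass $s$. Suppose each of the two sellers earns at most $K$, at any price, from its remaining consumers, whose mass is at most $\omega$. Then:
\begin{itemize}
\item[(i)] Both charge $a$ surely, or one of them earns at most $K$. If $a=0$, the latter always holds.
\item[(ii)] For $k\in\{i,j\}$ we have $\pi_k\le K+as+\min(K,\omega L_k)$.
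\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma \ref{top} with $T=\{i,j\}$. For (ii), take optimal prices of $k$ tending to $L_k$. In the limit the remaining consumers pay $k$ at most $\min(K,\omega L_k)$. If $L_k=a$, the common shoppers pay it at most $as$. If $L_k>a$, then by (i) either $\pi_k\le K$ or the other seller earns at most $K$. In the second case the common shoppers pay $k$ at most $K$, because the other seller could take that revenue by undercutting $L_k$.
\end{proof}

\section{Minimum Price}

From now on, $\Pi_0$ is the average price in an arbitrary unregulated equilibrium, and $P_L=\min_iL_i$ is the lowest price of that equilibrium. The average price in an arbitrary equilibrium of the same market with floor $a$ is $\Pi$. The floor is \emph{binding} if $a\ge P_L$. In the proofs of lower bounds we normalize the mass of consumers to one, and write $\lambda$ for the mass of searchers, captives included.

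Any offer below $c$ is accepted at once by the searchers who start there. If $a<c$, each seller can make such an offer arbitrarily close to $c$. Hence, for every floor,
\begin{equation}\label{basic}
\Pi\ge a\qquad\text{and}\qquad\Pi\ge c\lambda.
\end{equation}

\begin{theorem}\label{general}
In every market and for every floor,
\[
\Pi\ \ge\ c\Bigl(1-\sqrt{1-\Pi_0^2}\Bigr)\ \ge\ \frac c2\,\Pi_0^2 .
\]
\end{theorem}
\begin{proof}
By (\ref{basic}) it suffices to prove $\Pi_0\le\sqrt{\lambda(2-\lambda)}$. We use the uniform price cuts of \cite{BBM}. In the unregulated equilibrium, let $Q(t)$ and $Q_s(t)$ be the masses of shoppers and of searchers who pay more than $t$, and put $U(t)=\int_t^1Q$. Let $D_i(t)$ be the sales of $i$ at price $t$. If $t$ is not an atom of any seller, optimality gives
\[
\sum_iG_i(t)\,tD_i(t)\le\sum_iG_i(t)\pi_i .
\]
The right side is the revenue from sales above $t$, which is at most $tQ(t)+U(t)+Q_s(t)$. On the left, shoppers contribute $t\sum_S|S|\mu_S\prod_{j\in S}G_j(t)\ge2tQ(t)$. By Lemma \ref{mono}, searchers contribute at least $tQ_s(t)$.

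Thus $(tU)'=U-tQ\ge-\lambda(1-t)$ almost everywhere. Since $U(1)=0$, we get $tU(t)\le\lambda(1-t)^2/2$. For every $t\in(0,1)$, therefore,
\[
\Pi_0\le\lambda+(1-\lambda)t+U(t)\le\frac{(2-\lambda)t}{2}+\frac{\lambda}{2t}.
\]
The infimum over $t$ is $\sqrt{\lambda(2-\lambda)}$.
\end{proof}

\subsection{Example}

The small examples have only shoppers and captives, so they are valid for every $c$. In all of them $0<\eps\le10^{-3}$, and the total mass of consumers lies between $2$ and $3$.

\begin{lemma}\label{pure}
Consider a market with only shoppers and captives. Suppose that $a\sum_{S\ni i}\mu_S/|S|$ exceeds the captive mass of $i$, for every seller $i$. Then all sellers charging $a$ is the unique equilibrium.
\end{lemma}
\begin{proof}
Seller $i$ can guarantee $a\sum_{S\ni i}\mu_S/|S|$ by charging $a$. When the others charge $a$, a higher price sells only to captives, so this is an equilibrium. In any other equilibrium, Lemma \ref{top} applied to all sellers gives a seller who earns at most its captive mass, which is impossible.
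\end{proof}

\begin{example}\label{ex5}
The sellers are $u,v,x,y,y'$. The shopper groups $\{u,v,x\}$ and $\{y,y'\}$ have mass $1$ each, and the group $\{x,y\}$ has mass $\eps$. Seller $x$ has captives of mass $\eps^2$.
\end{example}

\begin{theorem}\label{five}
In Example \ref{ex5} every unregulated equilibrium has $\Pi_0\ge\eps/6$. The floor $a=4\eps^2$ is binding and has a unique equilibrium, with $\Pi=4\eps^2$.
\end{theorem}
\begin{proof}
Uniqueness follows from Lemma \ref{pure}, since $a/3>\eps^2$. Now remove the floor. By Lemma \ref{pair}(i) one of $u,v$ earns zero, say $u$. The captives of $x$ ensure that $L_x>0$. So $v$ charges zero surely, for otherwise $u$ could earn a positive amount. Hence $P_L=0$, and $x$ earns nothing from the group $\{u,v,x\}$.

Suppose $\pi_{y'}\le\eps/2$. Undercutting by $y'$ gives $pG_y(p)\le\eps/2$ for all $p$. Then $x$ earns at most $\eps^2p+\eps^2/2$ at price $p$, and it can earn $\eps^2$ at price $1$. Therefore $L_x\ge1/2$, and $\pi_y\ge\eps/2$. In either case total revenue is at least $\eps/2$.
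\end{proof}

With $\eps=10^{-3}$ the floor lowers the average price by more than 97\%, and the ratio $\Pi_0/\Pi$ is unbounded as $\eps\to0$. To obtain more than five sellers, add sellers who serve only their own captives, of total mass $\eps^3$.

\section{Two or Three Sellers}

With few sellers, no such collapse is possible.

\begin{theorem}\label{three}
If $N\le3$, then $\Pi\ge c\Pi_0/37$ for every floor, and $\Pi\ge c\Pi_0/5$ for every binding floor.
\end{theorem}

The proof is in the appendix. The exponent $1$ cannot be reduced, since $a=P_L$ preserves the unregulated equilibrium and $\Pi_0$ can be arbitrarily small. The proof uses the following lemma, which is needed again for four sellers.

\begin{lemma}\label{bottom}
In an unregulated equilibrium, at least two sellers have $L_i=P_L$, and each of these earns at most $P_L$. Moreover, $\pi_i\le\lambda+\sum_{j\ne i}\pi_j$ for every $i$.
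\end{lemma}
\begin{proof}
Suppose only $i$ has $L_i=P_L$. At any price below $\min_{j\ne i}L_j$, everyone who sees its offer buys from it. Its sales are then positive and constant on that range, so prices near $P_L$ are not optimal. This is a contradiction. The profit bound is $\pi_i\le L_i$.

For the last claim, evaluate $\pi_i$ at its lowest price. Searchers contribute at most $\lambda$. Each shopper of $i$ has access to some $j\ne i$. The shoppers common to $i$ and $j$ contribute at most $\pi_j$, since $j$ can undercut $L_i$.
\end{proof}

\section{More than Three Sellers}

\subsection{Four Sellers}

With four sellers the answer depends on whether the floor binds.

\begin{theorem}\label{four}
Let $N=4$.
\begin{itemize}
\item[(i)] Every binding floor satisfies $\Pi\ge c(\Pi_0/15)^{3/2}$.
\item[(ii)] For each $\eps\in(0,10^{-3}]$ there is a market in which every unregulated equilibrium has $\Pi_0\ge\eps^2/12$, while a binding floor has a unique equilibrium, with $\Pi=5\eps^3$.
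\item[(iii)] For each $\eps\in(0,10^{-3}]$ there are a market and a floor $a$ such that every unregulated equilibrium has $\Pi_0\ge\eps/150$ and $P_L>a$, while some equilibrium with the floor has $\Pi\le4\eps^2$.
\end{itemize}
\end{theorem}

The proof is in the appendix. In (iii) the unregulated equilibria remain equilibria under the floor. The floor adds a new one, because a third seller that joins two rivals at the floor must share their customers, whereas without the floor it could undercut them.

\subsection{Many Sellers}

Example \ref{ex5} has the right exponent but not the right constant. A larger market matches Theorem \ref{general}, including its dependence on the search cost.

\begin{theorem}\label{sharp}
For every $c\in(0,1]$ and $\delta>0$ there are a market and a binding floor with the following properties. Equilibria exist with and without the floor, and every pair of such equilibria satisfies
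\[
0<\Pi\le(1+\delta)\,\frac c2\,\Pi_0^2 .
\]
\end{theorem}

The proof is in the appendix. The floor used there is negligible compared with $\Pi$, and serves only to start a chain of responses. It draws two sellers down to the floor. This drives two others up to high prices, which opens many small duopolies to competition. The duopolists then cut their prices and stop sheltering the main market.

\section{Discussion}

Kuniavsky's floor works by lowering the searchers' reserve price. That channel appears in Theorem \ref{sharp} as the factor $c$: the reserve price falls from $1$ to about $c$.

The square comes from a second channel, which needs no search. In Example \ref{ex5}, seller $x$ lives off captives worth $\eps^2$. Its high price lets $y$ earn an amount of order $\eps$ from their common shoppers, and this keeps $y$ from competing hard with $y'$. The floor makes the group $\{u,v,x\}$ worth serving, so $x$ moves down and the shelter disappears. A legislator who raises a price in one local market can thus lower prices far more in another.

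\subsection{Model Relevancy}

The lower bounds hold for all markets, including Kuniavsky's, and for all equilibria. The examples need local markets of very different sizes. They have markups that are small relative to the valuation, as Theorem \ref{general} requires of any example with a large ratio at a given $c$. The results concern the average price paid, and some consumers do pay more under the floor. Unit demand, a common production cost and equal sharing of ties are assumed throughout.

\section{Summary}

In the Stahl model with local markets, a minimum price cannot reduce the average price below $c\Pi_0^2/2$, and markets with many sellers come arbitrarily close to this bound. Five sellers are enough for the square. For binding floors, four sellers give the exponent $3/2$. With at most three sellers the proportional reduction is bounded for each search cost.

\subsection{Future Research}

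The constants $5$, $37$ and $15$ have not been optimized, and the best constant for each fixed $N$ is open. Theorem \ref{sharp} is sharp as $\Pi_0\to0$. It does not determine the lowest $\Pi$ attainable from a given $\Pi_0$.

\appendix
\section{Omitted Proofs}

\subsection*{Proof of Theorem \ref{three}}

Lemma \ref{bottom} gives $\Pi_0\le4P_L+\lambda$. By (\ref{basic}) this proves the claim for binding floors. For other floors it suffices to show $P_L\le9\Pi/c$, and we may assume $P_L>0$.

Apply Lemma \ref{top} to all sellers in the unregulated equilibrium. It gives a seller $x$ whose profit is at most the mass $\alpha$ of searchers starting at $x$, since its other customers see a second price. Let $\sigma$ be the mass of shoppers with access to $x$. Undercutting $P_L$ gives
\begin{equation}\label{sig}
\sigma P_L\le\alpha\le\lambda .
\end{equation}
If $\lambda\ge1/3$ or $\sigma\ge1/3$, then $P_L\le3\lambda\le3\Pi/c$.

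Otherwise $N=3$, and the shoppers with access to exactly the other two sellers $y,y'$ have mass above $1/3$. Let $\nu=\mu_{\{x,y\}}+\mu_{\{x,y'\}}$. Both $y$ and $y'$ earn at least $P_L/3$, and by Lemma \ref{pair}(i) one earns at most $\lambda+\nu$. We are therefore done if $\nu\le2\Pi/c$. Assume $\nu>2\Pi/c$, so that $\sigma\ge\nu>2\lambda$.

Now pass to the regulated equilibrium, and let $L=L_x$ there. We have
\[
\nu L\le\Pi,\qquad L\bigl(G_y(L)+G_{y'}(L)\bigr)\le3\Pi .
\]
If $L=a$ these follow from $\Pi\ge a$. If $L>a$ they follow from undercutting by $y$ and $y'$. The first inequality gives $L<c/2$, so $a<c$ and $\pi_x\ge c\alpha$. Apart from the searchers who start at $x$, a consumer buys from $x$ only if $y$ or $y'$ charges at least $L$. Hence
\[
c\alpha\le\pi_x\le\alpha L+3(\sigma+\lambda)\Pi\le\frac{c\alpha}{2}+\frac92\sigma\Pi .
\]
So $\alpha\le9\sigma\Pi/c$, and (\ref{sig}) gives $P_L\le9\Pi/c$. \hfill$\Box$

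\subsection*{Proof of Theorem \ref{four}}

\paragraph{Part (i).} Work in the unregulated equilibrium. By Lemma \ref{bottom}, label the sellers so that $L_3=L_4=P_L$. Put $L=\min(L_1,L_2)$ and $\underline\pi=\min(\pi_1,\pi_2)\le L$. The same lemma gives
\begin{equation}\label{sum4}
\Pi_0\le2\underline\pi+4P_L+\lambda .
\end{equation}
We claim that $\underline\pi\le2P_L^{2/3}+3\lambda$. This is clear if $L\le2P_L^{2/3}$. Otherwise $\theta=P_L/L$ satisfies $\theta\le P_L^{1/3}/2\le1/2$.

Let $B_3$, $B_4$ and $\Gamma$ be the masses of shoppers with access to $3$ but not $4$, to $4$ but not $3$, and to both. Write $g_j=G_j(L)$. Seller $3$ can undercut $L$, so
\[
L(B_3+\Gamma g_4)\le\pi_3\le P_L(B_3+\Gamma+\lambda).
\]
It follows that $B_3+\Gamma g_4\le2\theta(\Gamma+\lambda)$ and $\Gamma g_4\le\theta(\Gamma+\lambda)$. The latter gives $(\Gamma+\lambda)g_4\le\theta+\lambda$. The same inequalities hold with $3$ and $4$ exchanged. The shoppers who have access to $3$ or $4$, and find no price below $L$ there, thus have mass
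\begin{align*}
B_3g_3+B_4g_4+\Gamma g_3g_4&\le g_3(B_3+\Gamma g_4)+g_4(B_4+\Gamma g_3)\\
&\le4\theta(\theta+\lambda)\le P_L^{2/3}+2\lambda .
\end{align*}
Every shopper of $1$ or $2$ who is not common to both has access to $3$ or $4$. Lemma \ref{top} with $T=\{1,2\}$ now gives $\underline\pi\le P_L^{2/3}+3\lambda$, which proves the claim.

By (\ref{sum4}), $\Pi_0\le8P_L^{2/3}+7\lambda$. For a binding floor, $P_L\le\Pi$ and $\lambda\le\lambda^{2/3}\le(\Pi/c)^{2/3}$. Hence $\Pi_0\le15(\Pi/c)^{2/3}$.

\paragraph{Part (ii).} The sellers are $x,x',y,y'$. The shopper groups $\{x,x',y,y'\}$ and $\{y,y'\}$ have mass $1$ each. The groups $\{x,y\}$ and $\{x',y'\}$ have mass $\eps$ each. Each of $x,x'$ has captives of mass $\eps^3$. With $a=5\eps^3$, Lemma \ref{pure} shows that all sellers charge $a$.

Without a floor, suppose that $\pi_y,\pi_{y'}\le\eps^2/4$. Then $pG_y(p)$ and $pG_{y'}(p)$ are at most $\eps^2/4$ for all $p$. We claim that one of $x,x'$ charges more than $1/2$ with probability at least $\eps$. Both have positive lowest prices. If the claim is not already true, Lemma \ref{top} therefore applies with $T=\{x,x'\}$ and $b=1/2$. Say it selects $x$, and let $q=\Pr(p_{x'}>1/2)$. Adding the limiting revenues of $x$ from its captives, from $\{x,y\}$ and from the large group gives
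\[
\eps^3\le\pi_x\le\frac{\eps^3}{2}+\frac{\eps^3}{4}+\frac{q\eps^2}{4}.
\]
So $q\ge\eps$, as claimed. But then one of $y,y'$ earns at least $\eps^2/2$ by charging $1/2$, a contradiction.

Hence $\Pi_0\ge\eps^2/12>a$. The floor is binding, since otherwise the unregulated equilibrium would survive it, contrary to uniqueness.

\paragraph{Part (iii).} The sellers are $x,z,y,y'$. The shopper groups $\{y,y'\}$ and $\{z,y,y'\}$ have mass $1$ each. The groups $\{x,y\}$ and $\{x,y'\}$ have mass $5\eps$ each, and $\{x,z\}$ has mass $2\eps$. Seller $x$ has captives of mass $\eps^2$. Put $\rho=\eps/(2+\eps)$ and $a=5\eps\rho\le2.5\eps^2$.

With the floor, let $y$ and $y'$ charge $a$. Let $x$ and $z$ mix on $[\rho,1]$ with
\[
G_x(p)=\frac{\rho}{p},\qquad G_z(p)=\frac{\eps}{2}\Bigl(\frac1p-1\Bigr).
\]
Then $x$ earns $\eps^2$ on $[\rho,1]$ and $z$ earns $2\eps\rho$ on $[\rho,1)$. Other prices above $a$ earn them less. At $a$, seller $x$ would earn $a(\eps^2+7\eps)<\eps^2$, and $z$ would earn $a(1/3+2\eps)<2\eps\rho$. Each of $y,y'$ earns $a(1+5\eps)$, and would earn at most $5\eps\rho=a$ at a higher price. This is an equilibrium. Its revenue is below $8\eps^2$, so $\Pi\le4\eps^2$.

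Without the floor, put $Q=\sup_ppG_x(p)\ge L_x>0$. Undercutting and Lemma \ref{pair}(ii) give
\[
5\eps Q\le\pi_y,\pi_{y'}\le10\eps Q .
\]
Hence $pG_y(p),\,pG_{y'}(p)\le10\eps Q$ for all $p$, and $L_y,L_{y'}\ge5\eps Q/(2+5\eps)\ge2.4\eps Q$. By undercutting both sellers, $z$ secures $\pi_z\ge2.4\eps Q$.

At most $2\eps Q$ of this comes from $\{x,z\}$. Every optimal price $p$ of $z$ therefore satisfies
\[
0.4\eps Q\le pG_y(p)G_{y'}(p)\le(10\eps Q)^2/p,
\]
that is, $p\le250\eps Q$. So $x$ earns at most $2\eps\cdot250\eps Q+10\eps\cdot10\eps Q=600\eps^2Q$ from shoppers. Thus $\eps^2\le\pi_x\le\eps^2L_x+600\eps^2Q$, and $Q\ge1/601$.

Total revenue is at least $12.4\eps Q$, so $\Pi_0\ge\eps/150$. Finally, $L_z\ge\pi_z/(1+2\eps)\ge2\eps Q$ and $L_x\ge\eps^2/(\eps^2+12\eps)\ge\eps/13$. Hence $P_L\ge2\eps/601>a$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{sharp}}

We take an integer $m$ that is large in terms of $c$ and $\delta$, and then $\eps>0$ that is small in terms of $m$. Put
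\[
\alpha=\frac{\eps^2}{m-2},\qquad a=500\sqrt m\,\alpha,\qquad\beta_k=2^{-k}m^{-3}\quad(1\le k\le m).
\]
The sellers are $u,v,d,w,w',z,z',y,y'$ and the $2m$ \emph{$x$-sellers} $x_k,x_k'$. The shoppers are as follows.
\begin{center}
\begin{tabular}{lll}
group & sellers & mass\\ \hline
$A$ & $\{u,v,d,w,w'\}$ & $1/\sqrt m$\\
$B$ & $\{w,w',z,z'\}$ & $1/m$\\
$C_k$ & $\{z,z',x_k,x_k'\}$ & $\beta_k$\\
links & $\{x_k,y\}$ and $\{x_k',y'\}$ & $\eps/m$ each\\
main & $\{y,y'\}$ & $1$
\end{tabular}
\end{center}
The captive masses are $\alpha$ for $d$, $90\alpha$ for each of $w,w'$, and $80\alpha$ for each of $z,z'$. In addition, searchers of mass $\alpha$ start at each $x$-seller, with access to that seller and to $d$. The total mass $W$ satisfies $1\le W\le1+2/\sqrt m$.

We use the following fact twice. If positive numbers $t_k$ form a geometric sequence with ratio $1/2$, then
\begin{equation}\label{geo}
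\sum_k\min(t_k,1/t_k)\le4 .
\end{equation}

\subsubsection*{Every unregulated equilibrium has revenue at least $2\eps$}

\paragraph{Step 1.} Sellers $d,w,w'$ have captives, and so have positive lowest prices. By Lemma \ref{pair}(i) one of $u,v$ earns zero, so the other charges zero surely. Thus $P_L=0$, and group $A$ yields no revenue.

A searcher visits $d$ only if she holds an offer of at least $L_d+c$. The sales of $d$ are therefore positive and constant at positive prices below $L_d+c$. This forces $L_d=1$. Hence nobody searches after any offer, and searchers act as captives.

\paragraph{Step 2.} By Lemma \ref{pair}(i) one of $z,z'$, say $z$, earns at most $80\alpha$. Let $L=\min(L_w,L_{w'})$. Undercutting by $z$ gives
\begin{equation}\label{zcut}
pG_{z'}(p)/m\le80\alpha(1-p)\qquad\text{for }0<p\le L .
\end{equation}
Whichever of $w,w'$ has lowest price $L$ earns at least $90\alpha$, and at most $90\alpha L+80\alpha(1-L)$. So $L=1$, and (\ref{zcut}) holds for all $p$. An $x$-seller charging $p$ thus earns at most $80m\beta_k\alpha(1-p)\le\alpha(1-p)/m$ from $C_k$.

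\paragraph{Step 3.} Let $\ell$ be the lowest price of all $x$-sellers, and suppose $\ell<1$. By symmetry assume that it belongs to a seller linked to $y$. Then
\[
\alpha\le\alpha\ell+\frac{\alpha(1-\ell)}{m}+\frac{\eps}{m}\,\ell G_y(\ell).
\]
Since $(m-1)\alpha>\eps^2$, this gives $\ell G_y(\ell)>\eps(1-\ell)$. Hence $\ell>\eps/(1+\eps)$, and undercutting gives $\pi_{y'}\ge\ell G_y(\ell)+\eps\ell>\eps$. The latter implies $L_{y'}>\eps/(1+\eps)$. Undercutting $\min(\ell,L_{y'})$ then gives $\pi_y>\eps$ as well. This contradicts Lemma \ref{pair}(i) with $K=\eps$.

So all $x$-sellers charge $1$. Each of $y,y'$ then earns at least $\eps$ by undercutting them on its links.

\paragraph{Existence.} Replace the searchers by captives of their first store, and take an equilibrium of that market. As in Step 1, group $A$ yields no revenue, so $d$ charges $1$. It is then optimal never to search, and we have an equilibrium of the original market.

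\subsubsection*{Every regulated equilibrium has revenue at most $2mc\alpha+7a$}

\paragraph{Step 4.} Each seller in group $A$ can guarantee $a/(5\sqrt m)=100\alpha$ by charging $a$. Lemma \ref{pair}(i) with $K=90\alpha$ shows that $w$ and $w'$ both charge $a$. So groups $A$ and $B$ never pay more than $a$, and $u,v$ charge $a$ too.

\paragraph{Step 5.} We show that $d$ charges $a$. Define $r\ge a+c$ by $E\max(r-p_d,0)=c$. Searchers accept offers below $r$, and visit $d$ after offers above $r$.

Let $T$ consist of $d,y,y'$ and the $x$-sellers. Suppose one of them charges more than $r$ with positive probability, and apply Lemma \ref{top}. At prices above $r$, every customer of $y$, $y'$ or an $x$-seller sees another price in $T$. If the lemma selects one of these sellers, it earns zero, although it could earn a positive amount at $a$. If the lemma selects $d$, then $\pi_d\le\alpha<100\alpha$. Both cases are impossible.

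So no $x$-seller charges more than $r$. If one has an atom at $r$, its searchers must accept that offer. Otherwise it would lose a positive mass of them to $d$, and would gain from a slight cut. Thus no searcher visits $d$ in equilibrium. At prices above $a$ seller $d$ earns at most $\alpha$, so it charges $a$, and $r=a+c$. In particular, an $x$-seller earns at most $\alpha\min(1,a+c)$ from searchers, at any price.

\paragraph{Step 6.} Lemma \ref{pair}(ii) with $K=\eps$ gives $\pi_y,\pi_{y'}\le2\eps+a\le3\eps$. Hence $pG_y(p),\,pG_{y'}(p)\le3\eps$ for all $p\ge a$. An $x$-seller therefore earns at most $3\eps^2/m\le3\alpha$ from its link. Lemma \ref{pair}(ii) for $x_k,x_k'$, with $K=4\alpha$, now shows that every $x$-seller earns at most $8\alpha+a\beta_k\le9\alpha$.

\paragraph{Step 7.} We show that $L=\min(L_z,L_{z'})$ exceeds $1/2$. Say $L=L_z$. If $L=a$, then
\begin{equation}\label{zfloor}
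\pi_z\le a\bigl(80\alpha+m^{-1}+m^{-3}\bigr)\le1000\alpha/\sqrt m<80\alpha,
\end{equation}
which is impossible. So $L>a$, and the $x$-sellers can undercut $L$.

Put $t_k=L\beta_k/(9\alpha)$. By Step 6, $G_{x_k}(L)$ and $G_{x_k'}(L)$ are at most $1/t_k$. So $L\beta_kG_{x_k}(L)G_{x_k'}(L)\le9\alpha\min(t_k,1/t_k)$. By (\ref{geo}),
\[
80\alpha\le\pi_z\le80\alpha L+36\alpha,
\]
and $L>1/2$.

\paragraph{Step 8.} Put $\eta=18\alpha/\beta_m\ge a$. By Steps 6 and 7, undercutting by the other member of its pair shows that each $x$-seller has $pG(p)\le\eta/2$ for $a<p\le1/2$. For $p>1/2$ we have $pG(p)\le G(1/2)\le\eta$. So $pG(p)\le\eta$ for all $p\ge a$, and in particular its lowest price is at most $\eta$.

Each of $y,y'$ therefore earns at most $\eps\eta<a/2$ from its links. Each can guarantee $a/2$ at the floor. By Lemma \ref{pair}(i), both charge $a$.

\paragraph{Step 9.} Apply Lemma \ref{pair}(ii) to $x_k,x_k'$ again, now with $K=\alpha(a+c)+a\eps/m$ and $\omega=\alpha+\eps/m$. Each of them earns at most
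\[
c\alpha+a\beta_k+(\alpha+\eps/m)(a+\eta).
\]
For fixed $m$, the last term is $o(\alpha)$ as $\eps\to0$. So the $x$-sellers together earn at most $2mc\alpha+a$. By the same lemma, each of $z,z'$ earns at most $160\alpha+a\le2a$. All other sellers charge $a$, and together earn at most $aW\le2a$. Total revenue is thus at most $2mc\alpha+7a$.

\paragraph{Existence.} Let $z,z'$ charge $1$, and let $u,v,d,w,w',y,y'$ charge $a$. Searchers accept exactly the offers up to $r=\min(1,a+c)$. Let $x_k,x_k'$ mix according to
\[
G(p)=\frac{\alpha}{\beta_k}\Bigl(\frac rp-1\Bigr)\qquad\text{on }\Bigl[\frac{\alpha r}{\alpha+\beta_k},\,r\Bigr].
\]
This interval lies above $a$, since its lower end is at least $c\alpha m^3$. No seller gains by deviating:
\begin{itemize}
\item An $x$-seller earns $\alpha r\ge c\alpha$ on its interval, and less at other prices above $a$. At $a$ it earns at most $a/m^3<c\alpha$.
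\item Each of $z,z'$ earns $80\alpha$. At $p\in(a,1)$ it earns at most $80\alpha p+4\alpha(1-p)$, by (\ref{geo}) with $t_k=p\beta_k/(\alpha(1-p))$. At $a$ the bound (\ref{zfloor}) applies.
\item Each of $y,y'$ earns at least $a/2$, and would earn at most $\eps\alpha/\beta_m<a/2$ at a higher price.
\item Each seller in group $A$ earns at least $100\alpha$, and would earn at most $90\alpha$ at a higher price.
\end{itemize}

\subsubsection*{Conclusion}

The floor is binding because $P_L=0$. For every pair of equilibria, $\Pi\ge a>0$ and
\[
\frac{\Pi}{\Pi_0^2}\le\frac{W(2mc\alpha+7a)}{4\eps^2}\le\frac{m}{m-2}\Bigl(1+\frac{2}{\sqrt m}\Bigr)\Bigl(\frac c2+\frac{875}{\sqrt m}\Bigr).
\]
The right side tends to $c/2$ as $m\to\infty$. \hfill$\Box$

\end{document}
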